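# Critical Cauchy noise for heterogeneity-induced oscillations in mean-field networks of inhibitory quadratic integrate-and-fire neurons

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quenched heterogeneity can restore collective oscillations that Cauchy noise has destroyed in an inhibitory population of quadratic integrate-and-fire neurons. We determine when it can do so at every noise intensity. We consider the Ott–Antonsen mean-field equations with a symmetric unimodal input density that gives a finite firing rate. The positive mean input and the synaptic time are fixed, while the width of the density and the coupling are free. The stationary state can be destabilized at every noise intensity if and only if an explicit index of the shape of the density is infinite, and periodic solutions then exist. For smooth bell-shaped densities of finite index, strong noise excludes all bounded nonstationary solutions. The critical noise is bounded uniformly over the $q$-Gaussian family joining the Cauchy and normal laws, but grows as $n^{3/2}$ for flat distributions of order $n$. For densities with a power-law edge, the critical exponent is $3/2$.

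*Keywords:* Quadratic integrate-and-fire neurons; Cauchy noise; Quenched heterogeneity; Global stability; Weyl–Titchmarsh function

## 1. Introduction

Networks of inhibitory neurons generate fast rhythms, and it is important to know how much disorder these rhythms tolerate. For quadratic integrate-and-fire (QIF) neurons, the Ott–Antonsen (OA) reduction [1,2] turns this into a question about exact mean-field equations. Devalle *et al.* [3] showed that with Cauchy heterogeneity the oscillatory instability disappears when the half-width exceeds $0.1453\ldots$ times the mean input. Independent Cauchy noise adds to this half-width [4,5], so the same number limits the noise.

Other distributions behave differently. The stability of asynchronous firing in heterogeneous QIF networks was studied by Hansel and Mato [6]. Without noise, $q$-Gaussian distributions allow oscillations beyond the Cauchy limit [7]. Pietras and Montbrió [8] found a diversity-induced transition to synchrony for non-Cauchy inputs in the presence of gap junctions.

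The work closest to ours is that of Pyragas and Pyragas [9], who combined Cauchy noise with $q$-Gaussian and flat [10] distributions. By numerical continuation they discovered that widening the distribution can bring back oscillations suppressed by noise. At the fixed widths used in their diagrams, the critical noise was similar for the two families and did not exceed $0.15$.

This leaves open how much noise can be compensated when the width is allowed to vary. Here we show that the answer depends on one scale-invariant index of the distribution, and that it separates the two families. A normal distribution compensates only a bounded amount of noise, whereas a uniform distribution compensates any amount. All statements concern the mean-field equations on the OA manifold with symmetric unimodal inputs. For smooth bell-shaped densities, our upper bounds also exclude oscillations of large amplitude, which a local bifurcation analysis cannot do.

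Section 2 states the problem and the main theorem. Sections 3 and 4 analyze the response to constant and time-dependent inhibition. Oscillations are constructed in Sec. 5 and excluded in Sec. 6. Particular distributions are treated in Secs. 7 and 8, and Sec. 9 concludes.

## 2. Model and problem formulation

We use the dimensionless units of Ref. [9]. The inputs are $\eta=1+\delta\zeta$, where $\zeta$ has density $f$, so that $x=\eta-1$ has density $\phi(x)=f(x/\delta)/\delta$. The width $\delta$, noise intensity $\gamma$, coupling $j$ and synaptic time $\tau$ are positive. In terms of the variables $w,s$ of Ref. [9], put $m=i\bar w$ and $I=js$. The mean-field equations are

$$\dot m=m^2+z-I(t),\qquad z=1+x+i\gamma,\qquad \operatorname{Im}m>0, \tag{1}$$

$$\tau\dot I=-I+jr,\qquad r(t)=\frac1\pi\int \operatorname{Im}m(t,z)\,\phi(x)\,dx. \tag{2}$$

Here $r$ is the firing rate and $I$ is the inhibitory current.

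A *bounded regime* is a solution defined for all real $t$ with $I$ bounded. Periodic, quasiperiodic and chaotic oscillations are examples. A *stimulated solution* satisfies Eq. (1) for all $t$ and Eq. (2) for $t\ge0$, with $I$ continuous and prescribed as an arbitrary bounded function for $t\le0$.

There is exactly one stationary state (Sec. 3). We call it *stable* if its characteristic function has no zeros in the closed right half-plane, and *unstable* if it has a zero in the open right half-plane. We call it *globally attracting* if it is the only bounded regime and $I(t)$ tends to its stationary value along every stimulated solution.

Throughout, $f$ is even, is nonincreasing and right-continuous on $(0,\infty)$, and satisfies $\int|\zeta|^{1/2}f\,d\zeta<\infty$. The last condition makes the firing rate finite. Note that $af(a)\le1/2$. We define the *shape index*

$$K=\sup_{a>0,\ f(a)>0}\frac{a^{5/2}f(a)^2}{M_f(a)},\qquad M_f(a)=\int_a^\infty\sqrt{\zeta-a}\,f(\zeta)\,d\zeta. \tag{3}$$

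It is large when the density falls steeply at some point and leaves little mass beyond it.

We call $f$ *bell-shaped* if $f\in C^1(\mathbb R)$ and, for some $a_*>0$, it is concave on $[0,a_*]$ and convex on $[a_*,\infty)$. In that case we also use the finite number

$$K_1=a_*^{5/2}\,|f'(a_*)|^{3/2}f(a_*)^{-1/2}.$$

Both $K$ and $K_1$ are unchanged when $f$ is replaced by $\phi$.

**Theorem 1.** *There are absolute constants $c_0,C_0,K_0>0$ with the following properties.*

*(a) If $\gamma\ge1$ and $\gamma\tau^2>C_0(1+K)$, the stationary state is stable for all $\delta$ and $j$.*

*(b) If $K>K_0(1+\tau^2)$ and $\gamma\tau^2<c_0K$, there is a width $\delta$ at which the stationary state is unstable for some coupling and a nonconstant periodic solution exists for some coupling.*

*(c) If $f$ is bell-shaped, $\gamma\ge1$ and $\gamma\tau^2>C_0(1+K+K_1)$, the stationary state is globally attracting for all $\delta$ and $j$.*

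Let the *critical noise* $\gamma_c$ be the supremum of those $\gamma$ for which some $\delta$ and $j$ give instability. By (a) and (b),

$$\gamma_c=\infty\quad\Longleftrightarrow\quad K=\infty .$$

For finite $K>K_0(1+\tau^2)$, they determine $\gamma_c$ as $K/\tau^2$ up to absolute factors. Below, $C$ denotes absolute constants that may change from line to line.

## 3. Stationary state for arbitrary symmetric unimodal heterogeneity

Let $P(x)=\gamma/[\pi(x^2+\gamma^2)]$ and introduce the effective input density

$$F(\eta)=(P*\phi)(\eta-1),\qquad F^*(I)=\sup_{\eta\ge I}F(\eta).$$

The density $\phi$ is a mixture of centered uniform densities. Differentiating the convolution for each of them shows that $F$ decreases strictly on $[1,\infty)$.

The function $\varrho(x)=\operatorname{Re}\sqrt{x+i\gamma}$ is the Poisson integral of $x_+^{1/2}$. It increases with $x$ and $\gamma$, and

$$x_+^{1/2}\le\varrho(x)\le x_+^{1/2}+\frac{\gamma}{2\sqrt{|x|}}. \tag{4}$$

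For constant $I$, the equilibrium of Eq. (1) is $i\sqrt{z-I}$. The corresponding rate $R(I)$ is given by

$$\pi R(I)=\int\varrho(1+x-I)\phi(x)\,dx=\int_0^\infty\!\sqrt u\,F(I+u)\,du=(P*M_\phi)(I-1). \tag{5}$$

Since $R$ is positive and decreasing, $I_*=jR(I_*)$ has one root. It increases continuously from $0$ to $\infty$ with $j$. Half of the neurons have $x\ge0$, so

$$R(I)\ge\frac{\varrho(-I)}{2\pi}\ge\frac{\gamma}{4\pi\sqrt{I+\gamma}},\qquad I\ge0. \tag{6}$$

Put $\mu=i\sqrt{z-I_*}$, so that $\operatorname{Re}\mu=-\gamma/(2\operatorname{Im}\mu)<0$. Linearization gives the characteristic function

$$D(\lambda)=1+\tau\lambda+j\chi(\lambda),\qquad \chi(\lambda)=\frac1{2\pi i}\int\left[\frac1{\lambda-2\mu}-\frac1{\lambda-2\bar\mu}\right]\phi\,dx. \tag{7}$$

The function $\chi$ is analytic for $\operatorname{Re}\lambda>0$, continuous up to the imaginary axis, and bounded by $R(I_*)/\gamma$. Also $\chi(0)=-R'(I_*)>0$.

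For real $\lambda>0$, the function $\operatorname{Im}(\lambda-2\mu)^{-1}$ is bounded and harmonic in $z$. Poisson's formula, followed by analytic continuation in $\lambda$, gives

$$\chi(\lambda)=\frac2\pi\int_0^\infty\frac{\sqrt u\,F(I_*+u)}{\lambda^2+4u}\,du,\qquad\operatorname{Re}\lambda>0 .$$

Hence, for $\omega>0$,

$$\operatorname{Im}D(i\omega)=\omega\left[\tau-\frac j4F\!\left(I_*+\frac{\omega^2}4\right)\right], \tag{8}$$

$$\operatorname{Re}D(i\omega)=1+\frac j{2\pi}\,\mathrm{p.v.}\!\int_0^\infty\frac{\sqrt u\,F(I_*+u)}{u-\omega^2/4}\,du. \tag{9}$$

We count zeros by the Nyquist–Penrose method [11]. If $\Theta$ is the increment of $\arg D(i\omega)$ over $0\le\omega<\infty$, there are $1/2-\Theta/\pi$ zeros in the right half-plane. When expression (8) is positive for all $\omega>0$, we have $\Theta=\pi/2$. Therefore

$$jF^*(I_*)<4\tau\quad\Longrightarrow\quad\text{stability}. \tag{10}$$

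*Proof of Theorem 1(a).* Let $\gamma\ge1$ and $I\ge0$, and write $b=I-1$, $\hat I=I+\gamma$. Since $\hat I\le3\max(b,\gamma)$, Eq. (6) yields

$$\frac{\hat I}{\gamma R(I)}\le\frac C{\sqrt\gamma}\quad(b\le\gamma),\qquad \frac{\hat I\gamma}{b^2R(I)}+\frac{\hat I}{b^{5/4}\sqrt{R(I)}}\le\frac C{\sqrt\gamma}\quad(b>\gamma). \tag{11}$$

For $b\le\gamma$ we use $F^*\le1/(\pi\gamma)$. For $b>\gamma$ we split the convolution defining $F(I)$ at $x=b/2$. By Eq. (3), $\phi(x)\le x^{-5/4}\sqrt{KM_\phi(x)}$ for $x>0$. The Cauchy–Schwarz inequality and Eq. (5) then give

$$F^*(I)=F(I)\le P(b/2)+(b/2)^{-5/4}\sqrt{\pi KR(I)} .$$

In both cases,

$$\frac{\hat I\,F^*(I)}{R(I)}\le C\sqrt{\frac{1+K}{\gamma}}. \tag{12}$$

Since $j=I_*/R(I_*)$, criterion (10) proves (a). ∎

## 4. Response to time-dependent inhibition

Equation (1) is the Riccati equation of a Schrödinger operator with potential $I$. The noise acts as an imaginary part of the energy, as in Lloyd's model of Cauchy disorder [12].

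We use the following standard fact [13, Ch. 9]. Let $Q$ be bounded and continuous on $[0,\infty)$, and let $z\notin[\inf Q,\infty)$. Then $-\psi''+Q\psi=z\psi$ has exactly one square-integrable solution with $\psi(0)=1$. The Weyl–Titchmarsh function $\psi'(0)$ is analytic in $z$ and real for real $z<\inf Q$.

For $Q(u)=I(t-u)$ this function solves Eq. (1). Conversely, suppose $m$ solves Eq. (1) for all past times, and put $\Psi=\exp(-\int m\,dt)$. Then

$$\ddot\Psi=(I-z)\Psi,\qquad \frac{d}{dt}\big(|\Psi|^2\operatorname{Im}m\big)=\gamma|\Psi|^2 .$$

Thus $\Psi$ is square-integrable at $-\infty$, and $m(t,z)=\psi'(0)$. We use this formula to continue $m$ in $z$.

Integration by parts gives

$$-m=\int_0^\infty\big[|\psi'|^2+(Q-z)|\psi|^2\big]du,\qquad m_1-m_2=-\int_0^\infty(Q_1-Q_2)\psi_1\psi_2\,du, \tag{13}$$

where the second identity compares two potentials. With $\|\cdot\|$ the $L^2$ norm, the first gives $\operatorname{Im}m=\|\psi\|^2\operatorname{Im}z$. For $\operatorname{Im}z=\gamma$ and $d=\sup|Q_1-Q_2|$, it follows that

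$$|m_1-m_2|\le\frac d\gamma\sqrt{\operatorname{Im}m_1\operatorname{Im}m_2},\qquad \operatorname{Im}m_1\le\left(1+\frac d\gamma\right)^2\operatorname{Im}m_2. \tag{14}$$

Taking $Q_2=0$ shows that, for bounded currents, $\operatorname{Im}m$ is dominated by a multiple of the $\phi$-integrable function $\varrho(1+x)$. In particular, $r$ and $\dot I$ are bounded in every bounded regime.

The next estimate controls the departure from the instantaneous equilibrium without any assumption of small amplitude.

**Lemma 1.** *Let $I\in C^1(\mathbb R)$ be bounded, with $L=\sup|\dot I|<\infty$ and $I_-=\inf I$. Put $m_0=-\sqrt{I(t)-z}$. Then*

$$|m(t,z)-m_0|\le\frac{L}{\operatorname{dist}(z,[I_-,\infty))}. \tag{15}$$

*Proof.* Integrating $[\psi'^2+(z-Q)\psi^2]'=-Q'\psi^2$ gives $|m^2-m_0^2|\le L\|\psi\|^2$. The number $m_0$ is the Weyl–Titchmarsh function of the constant potential $I(t)$; call its solution $\psi_0$. By Eq. (13),

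$$-(m+m_0)=(E-z)\big(\|\psi\|^2+\|\psi_0\|^2\big)$$

for some real $E\ge I_-$. Dividing by $|m+m_0|$ proves the claim. ∎

## 5. Oscillations at strong noise

Suppose that $I_*\ge1$ and $jF(I_*)>4\tau$. Then expression (8) has exactly one positive zero $\omega_0$, where it changes from negative to positive.

**Lemma 2.** *If, in addition, $D(i\omega_0)<0$, the stationary state is unstable. Moreover, a nonconstant periodic solution exists at some coupling not smaller than $j$, with $\delta,\gamma,\tau$ unchanged.*

*Proof.* Here $\Theta=-3\pi/2$, so there are two unstable zeros. The periodic solution comes from a Lyapunov–Schmidt reduction, with a sign change replacing the usual Hopf transversality condition.

Call the given coupling $j_0$ and let $j$ increase. Monotonicity of $F$ and finiteness of $R$ imply $I^{3/2}F(I)\to0$ as $I\to\infty$. By Eq. (6), $jF(I_*)\to0$. Hence there is a first coupling above $j_0$ at which $jF(I_*)=4\tau$. Before it, $\omega_0(j)$ is continuous. As it is approached, $\omega_0\to0$ and $D(i\omega_0)\to D(0)>0$. We can therefore choose $j_1>j_0$ in this interval with $D(i\omega_0(j_1))>0$.

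Consider the strip

$$j_0\le j\le j_1,\qquad|\omega-\omega_0(j)|\le\epsilon .$$

For small $\epsilon$ it has three properties:

- $\operatorname{Re}D(i\omega)$ has opposite signs on the two ends.
- $\operatorname{Im}D(i\omega)$ has opposite signs on the two sides.
- $D(ik\omega)\ne0$ for all integers $k\ne\pm1$, because $2\omega>\omega_0$ and $D(0)>0$.

Let $X$ be the space of real continuous $2\pi$-periodic functions. For $y\in X$, let $\mathcal R(\omega,y)\in X$ be the rate produced by $I(t)=y(\omega t)$. For each $z$, the solution $m$ is periodic by uniqueness. Its Floquet multiplier has modulus less than one, since $d(\ln\operatorname{Im}m)/dt=2\operatorname{Re}m+\gamma/\operatorname{Im}m$. It therefore depends smoothly on $(\omega,y)$. By Eq. (14) and dominated convergence, $\mathcal R$ and its derivative in $y$ are jointly continuous in norm.

Periodic solutions are the solutions of

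$$y-j(1+\tau\omega\partial_\theta)^{-1}\mathcal R(\omega,y)=0 .$$

At $y=I_*$, the derivative of the left side is the identity minus a compact operator. It multiplies $e^{ik\theta}$ by $D(ik\omega)/(1+ik\tau\omega)$, so it is invertible on functions without first harmonics.

Write $y=I_*+\varepsilon\cos\theta+\tilde y$, where $\tilde y$ has no first harmonics. The implicit function theorem solves the equations for all other harmonics. It gives $\tilde y=o(\varepsilon)$, continuously and uniformly on the compact strip. The remaining equation is $D(i\omega)+o(1)=0$. By the two sign properties and the Poincaré–Miranda theorem, it has a solution in the strip for every small $\varepsilon>0$. ∎

*Proof of Theorem 1(b).* We take $c_0=10^{-8}$ and $K_0=10^8$, without optimizing. Choose $a$ such that the quotient $\kappa$ in Eq. (3) satisfies

$$\kappa>K_0(1+\tau^2),\qquad\gamma\le\gamma_0:=c_0\kappa/\tau^2 .$$

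Then $\gamma_0\ge1$. Set

$$\delta=\frac{\gamma_0}{\sqrt a\,M_f(a)},\qquad b=\delta a=\frac{\gamma_0\kappa}{[af(a)]^2}\ge4\gamma_0\kappa,\qquad\eta_0=1+b .$$

We will choose $j$ so that neurons with input $\eta_0$ are the resonant ones in Eq. (8).

Restricting the convolution to $|x|\le b$ gives $F(\eta_0)\ge\phi(b)/4$. Direct integration gives $\int|x-b|^{-1/2}\phi\,dx\le2/\sqrt b$ for centered uniform densities, hence also for their mixtures. By Eq. (4),

$$\pi R(\eta_0)\le\sqrt\delta\,M_f(a)+\gamma/\sqrt b\le2\gamma_0/\sqrt b .$$

Since $b\phi(b)=af(a)=\sqrt{\gamma_0\kappa/b}$, we obtain

$$\frac{\eta_0F(\eta_0)}{R(\eta_0)}\ge\frac\pi8\sqrt{\frac\kappa{\gamma_0}}>2000\,\tau. \tag{16}$$

Thus $R(I)-IF(\eta_0)/(4\tau)$ is negative at $I=\eta_0$. At $I=\eta_0-b/5$ it is at least

$$F(\eta_0)\left[\frac2{3\pi}\left(\frac b5\right)^{3/2}-\frac b{2\tau}\right]>0,$$

because $\tau\sqrt b\ge2\sqrt{c_0}\,\kappa>10^4$. Let $I_*$ be its zero between these points, and put $j=I_*/R(I_*)$ and $u_0=\eta_0-I_*$. Then $jF(\eta_0)=4\tau$, so $\omega_0=2\sqrt{u_0}$. Using Eq. (16), we also have

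$$I_*\ge1,\qquad I_*>4u_0,\qquad R(I_*)\ge400R(\eta_0).$$

It remains to estimate Eq. (9). Put $p(v)=F(I_*+u_0v)$ and

$$A=\int_0^\infty\sqrt v\,p\,dv=\pi R(I_*)u_0^{-3/2}.$$

The function $p$ decreases, $p(1)\le3A/2$, and $\int_1^\infty\sqrt{v-1}\,p\,dv\le A/400$. Write

$$\mathrm{p.v.}\!\int_0^\infty\frac{\sqrt v\,p}{v-1}\,dv=-A+\mathrm{p.v.}\!\int_0^\infty\frac{v^{3/2}p}{v-1}\,dv .$$

We split the last integral into three parts:

- The region $v<14/15$ contributes negatively.
- On $|v-1|<1/15$, replacing $p$ by $p(1)$ increases the integral. The result is $p(1)\int(v^{3/2}-1)(v-1)^{-1}dv\le A/3$.
- For $v>16/15$, we have $v^{3/2}/(v-1)\le64\sqrt{v-1}$, so the contribution is at most $A/6$.

The left side is therefore at most $-A/2$, and

$$D(i\omega_0)\le1-\frac{I_*}{4u_0}<0 .$$

Lemma 2 completes the proof. ∎

## 6. Absence of oscillations of any amplitude

We now prove Theorem 1(c). Consider a bounded regime. Equation (2) implies $I>0$. Put

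$$I_-=\inf I,\qquad b=I_--1,\qquad\hat I=I_-+\gamma,\qquad L=\sup|\dot I| .$$

We first show that $r$ stays close to $R(I)$, then bound $j$ in terms of $I_-$, and finally deduce $L=0$.

### 6.1. Deviation from the stationary rate

We claim that there is a number $\Phi$, independent of $t$, such that

$$|r(t)-R(I(t))|\le L\Phi,\qquad\frac{\hat I\,\Phi}{R(I_-)}\le C\sqrt{\frac{1+K+K_1}{\gamma}}. \tag{17}$$

Fix $t$ and let $g=m-m_0$, so that

$$\pi[r-R(I)]=\int\phi(x)\operatorname{Im}g(1+x+i\gamma)\,dx. \tag{18}$$

If $b\le\gamma$, Eqs. (15) and (11) give the claim with $\Phi=1/(\pi\gamma)$. Assume from now on that $b>\gamma$.

*The region $x<b$.* The function $g$ is real on $(-\infty,I_-)$. Lemma 1 and Cauchy's estimate for $g'$ give

$$|\operatorname{Im}g(1+x+i\gamma)|\le L\min\left\{\frac1\gamma,\frac{4\gamma}{(b-x)^2}\right\}\le5\pi LP(b-x).$$

This region contributes at most $5\pi LF(I_-)$ in absolute value to Eq. (18).

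*The region $x>b$.* Let $G$ be a primitive of $g$ on $\mathbb C\setminus[I_-,\infty)$ that is real on $(-\infty,I_-)$. Integrating Eq. (15) along a circular arc centered at $I_-$ gives

$$|\operatorname{Im}G(I_-+u+iv)|\le L\left[\frac\pi2+\ln\left(1+\frac{2u}v\right)\right],\qquad u\ge0,\ v>0. \tag{19}$$

For $d\ge0$ and $\ell>0$, this implies

$$\left|\int_d^{d+\ell}\operatorname{Im}G(I_-+u+i\gamma)\,du\right|\le L\big(6\ell+\sqrt{d\ell}\big). \tag{20}$$

To see this, move the segment upward by $\ell$ using Cauchy's theorem. By Eq. (19), the upper side contributes at most $L\ell(\pi/2+\ln3+\sqrt{d/\ell})$. At height $\gamma+v$, the values of $G$ on the two vertical sides differ by at most $L[1+2\ln(\ell/v)]$; this follows by integrating Eq. (15) up, across and down. The vertical sides together thus contribute at most $3L\ell$, which proves Eq. (20).

Let $c=\delta a_*$ and $S=|\phi'(c)|=\max|\phi'|$. Since $f$ is bell-shaped, each nonempty set $\{x>b:|\phi'(x)|>s\}$ is an interval starting within $(c-b)_+$ of $b$. The lengths $\ell_s$ of these sets satisfy $\int_0^S\ell_s\,ds=\phi(b)$.

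Integrate the part $x>b$ of Eq. (18) by parts. By Eq. (19), the boundary term is at most $\pi L\phi(b)/2$ at $b$ and vanishes at infinity. In the remaining integral, write $|\phi'|$ as the integral of the indicators of these intervals and apply Eq. (20). The Cauchy–Schwarz inequality in $s$ shows that we may take

$$\Phi=C\left[F(I_-)+\phi(b)+\sqrt{S(c-b)_+\phi(b)}\right]. \tag{21}$$

If $b<c$, the inequality $\phi(b+u)\ge\phi(b)(1-u/h)$ holds on $[0,h]$ for two choices of $h$. It holds for $h=c-b$ by concavity, and for $h=\phi(b)/S$ by the definition of $S$. Each gives $M_\phi(b)\ge\frac4{15}\phi(b)h^{3/2}$. Hence

$$M_\phi(b)\ge\tfrac4{15}\,\phi(b)(c-b)\sqrt{\phi(c)/S} .$$

Together with Eq. (3), this bounds the last two terms of Eq. (21) by $Cb^{-5/4}\sqrt{(K+K_1)M_\phi(b)}$. Since $M_\phi(b)\le\pi R(I_-)$, Eqs. (11) and (12) prove Eq. (17).

We choose $C_0\ge5$ so large that the hypotheses of (c) imply

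$$\hat I\max\{\Phi,F^*(I_-)\}\le\frac{\tau}{72}R(I_-). \tag{22}$$

### 6.2. Bound on the coupling

Put $h=(2\pi\hat I/\tau)^{2/3}$ and $T=\pi/\sqrt h$. Since $\gamma\tau^2\ge5$, we have $T\le\tau$ and $h=2\hat IT/\tau\le2\hat I$. The function $I(t)e^{t/\tau}$ increases, and $I_-e^{T/\tau}<I_-+h$. Therefore, if $I(t_0)$ is sufficiently close to $I_-$,

$$I(t)\le I_-+h\qquad\text{on }[t_0-T,t_0].$$

We bound the firing on this interval by a form of Sturm comparison. For $k>0$ and $\operatorname{Im}z>0$, the angle $\arg(m+ik)$ lies in $(0,\pi)$, and

$$\frac d{dt}\arg(m+ik)=\operatorname{Im}m-k+\operatorname{Im}\frac{z-I-k^2}{m+ik}. \tag{23}$$

Take $z=I_-+u+i\epsilon$ with $u>h$, and $k=\sqrt{u-h}$. The last term is then at most $\epsilon/k$. So the positive harmonic function $H(z)=T^{-1}\int_{t_0-T}^{t_0}\operatorname{Im}m\,dt$ satisfies

$$\liminf_{\epsilon\downarrow0}H(I_-+u+i\epsilon)\ge\sqrt{u-h}-\sqrt h\ge\tfrac12\sqrt u\qquad(u\ge9h).$$

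A positive harmonic function dominates the Poisson integral of its values on a lower horizontal line. Fatou's lemma and Eq. (22) therefore give

$$\frac1T\int_{t_0-T}^{t_0}r\,dt\ge\frac1{2\pi}\int_{9h}^\infty\!\sqrt u\,F(I_-+u)\,du\ge\frac{R(I_-)}2-\frac{18\hat IF^*(I_-)}\tau\ge\frac{R(I_-)}4 .$$

By Eq. (2), $j$ times this average is at most $I_-+h+\tau[I(t_0)-I_-]/T$. Letting $I(t_0)\to I_-$, we find

$$jR(I_-)\le12\hat I,\qquad\text{and hence}\qquad j\Phi\le\tau/6. \tag{24}$$

### 6.3. Global attraction

The function $B(I)=jR(I)-I$ is decreasing, and Eq. (17) gives

$$|\tau\dot I-B(I)|\le j\Phi L .$$

A bounded $C^1$ function on $\mathbb R$ approaches its infimum and its supremum along sequences on which its derivative tends to zero. Hence $|B|\le j\Phi L$ at both ends of the range of $I$, and by monotonicity throughout that range. Consequently,

$$\tau L\le2j\Phi L\le\tau L/3 .$$

Thus $L=0$, and the bounded regime is stationary.

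Now consider a stimulated solution. By Eq. (2), $I\ge-I_0$ for some $I_0\ge0$. Equation (23) with $k^2=|1+x|+I_0+\gamma$ gives $\int_t^{t+1}\operatorname{Im}m\,dt\le2k+\pi$. The integrals of $r$ over unit intervals are therefore bounded, and so is $I$. By Eq. (14), $\dot I$ is also bounded for $t\ge0$.

Every sequence of translates $I(\cdot+t_n)$ with $t_n\to\infty$ thus has a locally uniformly convergent subsequence. By Eqs. (13) and (14) and dominated convergence, its limit is a bounded regime. That limit equals $I_*$, so $I(t)\to I_*$. This proves Theorem 1(c). ∎

## 7. Critical noise for $q$-Gaussian and flat heterogeneities

The families used in Ref. [9] are

$$g_n(\zeta)\propto\big[1+(2^{1/n}-1)\zeta^2\big]^{-n},\qquad G_n(\zeta)=\frac{N_n}{1+\zeta^{2n}},\qquad N_n=\frac n\pi\sin\frac\pi{2n}.$$

Both start from the Cauchy density at $n=1$. Their limits $g_\infty$ and $G_\infty$ are normal and uniform, respectively.

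**Theorem 2.** *There are absolute constants $c_1,C_1>0$ with the following properties.*

*(a) For $f=g_n$, $n=1,2,\ldots,\infty$, the stationary state is globally attracting for all $\delta,j$ whenever $\gamma>\max(1,C_1/\tau^2)$.*

*(b) For $f=G_n$, the same holds whenever $\gamma>\max(1,C_1n^{3/2}/\tau^2)$. For fixed $\tau$ and sufficiently large $n$, instability and periodic solutions each occur, for suitable $\delta,j$, at every $\gamma<c_1n^{3/2}/\tau^2$.*

*(c) Let $f$ be supported on $[-1,1]$ and lie between positive multiples of $(1-\zeta)^\beta$ near $\zeta=1$, with $\beta\ge0$. Then $\gamma_c=\infty$ if and only if $\beta<3/2$.*

*Proof.* If $f(a+h)\ge e^{-2}f(a)$, then $M_f(a)\ge\frac23e^{-2}f(a)h^{3/2}$. The quotient in Eq. (3) is then at most

$$12\,a^{5/2}f(a)\,h^{-3/2}. \tag{25}$$

The density $G_n$ is bell-shaped, with $a_*^{2n}=(2n-1)/(2n+1)$, and satisfies $|f'|\le2nf/\zeta$ for $\zeta>0$. This gives $K_1\le\sqrt2\,n^{3/2}$. It also permits $h=a/n$ in Eq. (25), so $K\le6n^{3/2}$.

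In the other direction, $f(1+u)\le N_n(1+nu)^{-2}$ for $u\ge0$, so $M_f(1)\le\frac\pi2N_nn^{-3/2}$. Since $f(1)=N_n/2$ and $N_n\ge1/\pi$, we get $K\ge n^{3/2}/(2\pi^2)$. Theorem 1 now proves (b), and also (a) for $n=1$.

For $n\ge2$, rescale $g_n$ to a multiple of $(1+\zeta^2/n)^{-n}$, or of $e^{-\zeta^2}$ when $n=\infty$. The resulting density is bell-shaped, with

$$a_*^2\le\tfrac12,\qquad|f'|\le2|\zeta|f,\qquad f\le(1+\zeta^2/2)^{-2}.$$

Hence $K_1\le1$. Taking $h=1/(1+a)$ in Eq. (25) gives $K\le12\sup_a(1+a)^4f(a)\le C$. This proves (a).

In case (c), $M_f(a)$ is of order $(1-a)^{\beta+3/2}$ near the edge. The quotient in Eq. (3) is therefore of order $(1-a)^{\beta-3/2}$ there. It is bounded elsewhere because $af(a)\le1/2$. ∎

Thus uniform, semicircular, parabolic and triangular distributions admit oscillations at every noise intensity. For the densities $f\propto(1-\zeta^2)_+^\beta$, which are bell-shaped when $\beta>1$, the alternative is fully nonlinear. Periodic solutions can be found at every noise intensity if $\beta<3/2$. If $\beta\ge3/2$, sufficiently strong noise gives global attraction for every width and coupling.

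## 8. Sharp threshold for uniform heterogeneity

For the uniform density on $[-1,1]$, we can find how much noise a given large width compensates. Let $\gamma_c(\delta)$ be the supremum of the noise intensities at which some coupling gives instability.

**Theorem 3.** *For uniform heterogeneity and fixed $\tau$,*

$$\gamma_c(\delta)\sim\frac{\pi\sqrt{2\delta}}{8\tau}\qquad(\delta\to\infty). \tag{26}$$

*Proof.* Put $w_\pm=\sqrt{1\pm\delta-I+i\gamma}$. Direct integration in Eqs. (5) and (7) gives

$$\pi R(I)=\frac{\operatorname{Re}(w_+^3-w_-^3)}{3\delta},\qquad \operatorname{Re}\chi(2ik)=\frac1{4\pi\delta}\left[2\operatorname{Re}w+k\ln\left|\frac{w-k}{w+k}\right|\right]_{w_-}^{w_+}, \tag{27}$$

with $I=I_*$ in the second formula. Let $\gamma=\sigma\sqrt\delta$. For fixed $a>1$ and $v>0$, as $\delta\to\infty$,

$$\pi R(1+a\delta)\to\frac\sigma2\big(\sqrt{a+1}-\sqrt{a-1}\big),\qquad \pi R(1+\delta-v\delta^{2/3})\to\frac{v^{3/2}}3+\frac\sigma{\sqrt2}. \tag{28}$$

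First suppose that $\sigma>\sqrt2\pi/(8\tau)$. Since $F\le1/(2\delta)$, criterion (10) gives stability for $j<8\tau\delta$ at any noise intensity.

Choose $a>1$ close enough to $1$ that Eq. (28) gives $8\tau\delta R(1+a\delta)>1+a\delta$ for large $\delta$. By monotonicity, $I_*>1+a\delta$ for all $j\ge8\tau\delta$ and all $\gamma\ge\sigma\sqrt\delta$. With a constant $C_a$ depending only on $a$, we then have

$$F(I_*)\le P(I_*-1-\delta)\le\frac{C_a\gamma}{(I_*+\gamma)^2}.$$

By Eq. (6), $jF(I_*)\le4\pi C_a(I_*+\gamma)^{-1/2}$, which tends to zero uniformly. All these states are stable for large $\delta$.

Next suppose that $\sigma<\sqrt2\pi/(8\tau)$. Take $\gamma=\sigma\sqrt\delta$ and $j=\nu\delta$, where $8\tau<\nu<\sqrt2\pi/\sigma$. By Eq. (28), $I_*=1+\delta-U$, where

$$U\sim v\delta^{2/3},\qquad \frac{v^{3/2}}3=\frac\pi\nu-\frac\sigma{\sqrt2}.$$

In particular, $U/\gamma\to\infty$. For each fixed $y$,

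$$jF(1+\delta-\gamma y)\to\frac\nu2\left(\frac12+\frac{\arctan y}\pi\right).$$

Since $\nu/2>4\tau$, the frequency $\omega_0$ exists, and $k=\omega_0/2$ satisfies $k^2=U+O(\gamma)$.

The bracket in Eq. (27) is bounded at $w_-$, because $\operatorname{Re}w_-=O(1)$ and $|w_-|^2\sim2\delta$. At $w_+$,

$$\operatorname{Re}w_+\sim k\to\infty,\qquad\left|\frac{w_+-k}{w_++k}\right|=O(\gamma/U)\to0 .$$

Hence $D(i\omega_0)\to-\infty$, and Lemma 2 gives instability. ∎

As an illustration, take $\gamma=\tau=1$, $\delta=100$ and $I_*=89$. Equations (8) and (27) give $j\approx1.35\times10^3$, $\omega_0\approx6.8$ and $D(i\omega_0)\approx-5.7$. The state is unstable although the noise is almost seven times the limit for Cauchy heterogeneity.

## 9. Conclusions

For symmetric unimodal inputs, heterogeneity can destabilize the stationary mean-field state at every intensity of Cauchy noise exactly when the shape index $K$ is infinite. For bell-shaped densities of finite index, strong noise excludes oscillations of every amplitude, uniformly in the width and the coupling. The similar critical noise found for the two families in Ref. [9] therefore does not persist when the width is free. It stays bounded on the way to the normal distribution and diverges as $n^{3/2}$ on the way to the uniform one.

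The uniform case shows the mechanism. Strong inhibition leaves only a layer of inputs of width of order $\delta^{2/3}$ above threshold. The remaining neurons fire because of the noise and add about $\gamma/(\pi\sqrt{2\delta})$ to the rate. To leading order, instability requires the total rate to be below $1/(8\tau)$, which gives Eq. (26). Widening the distribution helps because it moves most neurons farther below threshold.

Several questions remain open. We have not determined whether the periodic solutions are attracting. For densities of finite index that are not bell-shaped, only stability in the spectral sense is proved. The constants in Theorems 1 and 2 are not optimized. Finally, the constructed oscillations require large widths and couplings, and their persistence in finite networks is not addressed here.
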